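# Backlog, Accuracy and Memory in Price-Based Computation of Convex Programs over Two Connected Processors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two processors solve a convex program with $M\ge3$ public variables by responding to prices and reporting time averages. Each price is computed from the time, the accumulated disagreement (the backlog), and one of $S$ memory states. If the feasible sets overlap with margin $\epsilon$, quadratic Lyapunov drift gives cost error $1/V$ with backlog $O(V/\epsilon)$. We prove that, for fixed $M$, large $V$ and small $\epsilon$, every such algorithm with this cost error has worst-case backlog at least of order $V\epsilon^{-(1-2/M)}S^{-1/M}$. For $S\geq2$, a randomized algorithm attains this order, up to an additive constant, as time tends to infinity. We give no useful bound on its transient. When no margin is guaranteed, no algorithm in the class makes the disagreement decay faster than $t^{-M/(2M-2)}$ uniformly over feasible problems.**

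***Index Terms*— Distributed Computing, Lyapunov Optimization, Lower Bounds, Geometry of Numbers**

## I. Introduction

We study the limits of solving a convex program by stabilizing a queue. In the method of Neely [1], constraint violations accumulate in virtual queues, the backlogs act as prices, and each processor averages its responses to those prices. The bounds stated in [1] are $O(1/V)$ for the cost error and $O(V/(\epsilon t))$ for the violation of inequalities that can be met with slack $\epsilon$. Without slack, the stated rate is $O(1/\sqrt t)$. These bounds come from a quadratic Lyapunov function. We ask how much any other rule for converting backlogs into prices could gain.

Later analyses of the quadratic rule appear in [2] [3]. Smaller backlogs or faster convergence are obtained with place-holder backlogs [4] and delayed averaging [5], assuming a unique multiplier and a growth condition on the dual function. Proximal subproblems give an $O(1/t)$ rate when multipliers exist [6]. These methods store additional real vectors, or change the subproblem or the output, so they leave our question open.

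Existing converses also leave it open. The cost-delay bound of [7] relies on a random environment. The iteration bounds of [8] need a dimension that grows with the accuracy. Memory bounds for convex optimization [9] [10] [11] charge for every stored bit. Our proof shares the counting principle of [9], but here the algorithm reads a real backlog vector exactly and for free, and may try to hide information in its digits.

We make three contributions, all for two processors and $M\geq3$ public variables. First, we prove a lower bound for arbitrary randomized, time-varying price rules with $S$ memory states. Second, we show that it is tight in the long run for fixed $M$ and every $S\ge2$. Thus, with bounded memory, the factor $V$ cannot be improved, while one extra bit reduces the factor $1/\epsilon$ to $\epsilon^{-(1-2/M)}$. Third, when no margin is guaranteed, we show that the exponent $1/2$ in the rate $1/\sqrt t$ can be raised by at most $1/(2M-2)$.

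Section II defines the model and Section III states the results. Section IV proves the lower bounds, and Section V constructs the matching algorithm.

## II. Problem Formulation

Node $k\in\{1,2\}$ holds an estimate $x_k\in\mathbb R^M$ of the public variables and a vector $p_k$ of private variables. Its local constraints confine $(x_k,p_k)$ to a compact convex set $X_k$, on which it has a continuous convex cost $g_k$.

*Problem A:*
$$\begin{aligned}\text{Minimize:}\quad& g=g_1(x_1,p_1)+g_2(x_2,p_2)\\ \text{Subject to:}\quad& y=x_2-x_1=0,\qquad (x_k,p_k)\in X_k\ \text{ for } k\in\{1,2\}\end{aligned}$$

Let $g^*$ be the optimal cost and $|\cdot|$ the Euclidean norm. We normalize so that $0\le g\le1$ and $|y|\le1$ on $X_1\times X_2$.

### A. The Margin Assumption

The problem has *margin* $\epsilon$ if every $y$ with $|y|\le\epsilon$ is attained on $X_1\times X_2$. This is the counterpart, for an equality constraint, of the interior point assumption in [1].

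### B. Price Policies

Given a price $\lambda\in\mathbb R^M$, node 1 minimizes $g_1-\lambda\cdot x_1$ and node 2 minimizes $g_2+\lambda\cdot x_2$. Ties are broken by a fixed measurable rule, which is part of the problem. Write $y(\lambda)$ and $g(\lambda)$ for the resulting disagreement and cost. For every attainable $y$,
$$g(\lambda)+\lambda\cdot y(\lambda)\le g^*,\qquad \lambda\cdot y(\lambda)\le 1+\lambda\cdot y. \tag{1}$$
In particular, $\lambda\cdot y(\lambda)\le1-\epsilon|\lambda|$.

Following [2], we use one signed backlog in place of the two consensus queues of [1]:
$$Q[0]=0,\qquad Q[t+1]=Q[t]+y(\lambda[t]).$$
An *$S$-state policy* posts the prices
$$\lambda[t]=\Phi_t(Q[t],s[t],\omega).$$
Here $\omega$ is a random seed, and $s[t]\in\{1,\dots,S\}$ is any measurable function of the seed and the backlog history. The maps $\Phi_t$ are arbitrary measurable functions. A policy may depend on $M,V,\epsilon,S$, but not on the problem.

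As in [1], the output at time $t$ is the average of the first $t$ values of the public and private variables. Let $g^{av}[t]$ be its cost. Its disagreement is exactly $Q[t]/t$.

Call a policy *$V$-accurate* if $\limsup_t\mathbb E g^{av}[t]\le g^*+1/V$ on every problem of margin $\epsilon$. Define
$$Q^*=\inf_{V\text{-accurate }S\text{-state policies}}\ \ \sup_{\text{problems of margin }\epsilon}\ \ \limsup_{t\to\infty}\mathbb E|Q[t]|.$$

The quadratic rule $\lambda[t]=Q[t]/V$ has $S=1$. It satisfies $|Q[t+1]|^2-|Q[t]|^2\le1+2V\lambda[t]\cdot y(\lambda[t])$. By (1), it is $V$-accurate and keeps $|Q[t]|\le(V+1)/\epsilon+1$.

## III. The Optimal Tradeoff

Throughout, $M\ge3$, $V\ge64$, $0<\epsilon\le1/64$, and
$$R\triangleq V\,\epsilon^{-(1-2/M)}\,S^{-1/M}.$$
The letters $c,C$ denote positive absolute constants, and $C_M$ depends only on $M$.

*Theorem 1:* (Optimal Backlog)

(a) For every $S\ge1$, we have $Q^*\ge\max[1/2,\ cR/M]$.

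(b) For every $S\ge2$, we have $Q^*\le C_M(1+R)$. More precisely, there is a time-invariant randomized $S$-state policy such that, on every problem of margin $\epsilon$, $|Q[t]|\le C_M(R+1/\epsilon)$ for all $t$, and with probability 1
$$\limsup_{t\to\infty}|Q[t]|\le C_M(1+R),\qquad \limsup_{t\to\infty}g^{av}[t]\le g^*+1/V.$$

*Theorem 2:* (Finite Horizons) Fix an $S$-state policy and an integer $T\ge1$.

(a) Suppose $\mathbb Eg^{av}[T]\le g^*+1/V$ on all problems of margin $\epsilon$. Then for one of them and some $t\le T$,
$$\mathbb E|Q[t]|\ge c\min[R/M,\ \epsilon T/V].$$

(b) With no assumption on accuracy, there are a feasible problem with $g\equiv0$ and a time $t\le T$ such that
$$\mathbb E|Q[t]|\ge\frac cM\left(\frac{T^{M-2}}S\right)^{1/(2M-2)}.$$

### A. Discussion

If $M\ge\log(1/\epsilon)+\log S$, then $R\ge cV/\epsilon$. The quadratic rule is then optimal to within a factor $O(M)$. For fixed $M$, its guarantee can be improved by the factor $\epsilon^{2/M}$, and each further factor of two costs $M$ bits of memory. By Theorem 2(b), a disagreement bound $O(t^{-\alpha})$ that is uniform over feasible problems requires $\alpha\le M/(2M-2)$.

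The intuition for the exponent is a volume count. The optimal price can have norm of order $1/\epsilon$, and about $V^M\epsilon^{-(M-1)}$ prices must be distinguished. Near a good price of that size, responses have a component of only $O(\epsilon)$ along the price. Each price therefore needs a thin plate of backlog values, of volume about $\epsilon$. These plates fill $S$ balls of radius about $R$.

The lower bounds concern price responses and plain time averages, so they do not apply to the modified algorithms of [4] [5] [6]. Section IV-D extends Theorems 1(a) and 2(a) to the inequality queues of [1].

## IV. Lower Bound Analysis

Both halves of the paper use a Euclidean norm adapted to a price $w$, together with its dual:
$$\|y\|_w=\sqrt{|y|^2+(w\cdot y)^2},\qquad \|z\|_w^*=\min\left\{\sqrt{|u|^2+a^2}:\ z=u+aw\right\}.$$
They also use Banaszczyk's transference theorem [12]: the covering radius of an $n$-dimensional Euclidean lattice, times the length of a shortest nonzero dual vector, is at most $n/2$. We need it in the following form.

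*Lemma 1:* Let $G$ be a closed subgroup of $\mathbb R^M$ that spans $\mathbb R^M$. Suppose $\|z\|^*_w\ge r$ for every nonzero $z$ with $z\cdot G\subseteq\mathbb Z$. Then every point is within $\|\cdot\|_w$-distance $M/(2r)$ of $G$.

*Proof:* Project $G$ onto the $\|\cdot\|_w$-orthogonal complement of the largest subspace it contains. The image is a lattice, to which the transference theorem applies. □

### A. A Common Lattice

We construct many problems whose responses all lie in one lattice. This limits the information that the backlog can carry. Define
$$\Lambda=\frac1{64\epsilon}\ge1,\qquad N=\lceil192M\Lambda^{1/M}\rceil,\qquad\Gamma=N^{-1}\mathbb Z^M.$$
Call $\theta\in\mathbb R^M$ *good* if its entries are non-negative, $\Lambda/2\le|\theta|\le\Lambda$, and every point is within $\|\cdot\|_\theta$-distance $1/16$ of $\Gamma$.

The angle $\phi$ between a uniform direction and a fixed line satisfies
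$$\Pr[\sin\phi\le a]\le a^{M-1}.\tag{2}$$
Indeed, $\sin\phi$ has density proportional to $s^{M-2}(1-s^2)^{-1/2}$, and the second factor is increasing.

*Lemma 2:* Good vectors occupy at least a fraction $2^{-M-1}$ of the ball of radius $\Lambda$.

*Proof:* Draw $\theta$ uniformly from the non-negative part of the ball, and put $r=8M$. The dual lattice of $\Gamma$ is $N\mathbb Z^M$. If $\|z\|_\theta^*<r$, then $|z|\le2r\Lambda$ and $z$ is within distance $r$ of the line $\mathbb R\theta$. For fixed $z\neq0$, the latter event has probability at most $2^M(r/|z|)^{M-1}$, by (2).

At most $2M(3j)^{M-1}$ dual vectors have $\|z\|_\infty=Nj$. Summing over $1\le j\le2r\Lambda/N$, the probability that some nonzero dual vector has $\|z\|^*_\theta<r$ is at most
$$2^M\cdot2M\left(\frac{3r}N\right)^{M-1}\frac{2r\Lambda}N=\frac{4M}3\left(\frac{6r}N\right)^M\Lambda\le\frac{4M}{3\cdot4^M}\le\frac1{16}.$$
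Also $\Pr[|\theta|<\Lambda/2]\le1/8$. Outside these two events, $\theta$ is good by Lemma 1. □

From now on, $\theta$ is uniform over the good vectors and independent of $\omega$. We use two facts about $\|\cdot\|_\theta$-balls.

- The ball of radius $1/32$ about $0$ contains every $y$ with $|y|\le\epsilon$, because $\|y\|_\theta\le2\Lambda|y|$.
- The convex hull of the points of $\Gamma$ in any ball of radius $1/4$ contains the concentric ball of radius $1/8$. To see this, maximize a linear functional over the concentric ball of radius $3/16$ and round the maximizer to $\Gamma$.

### B. Proof of Theorems 1(a) and 2(a)

In all our examples $X_1=\{0\}$ and $g_1=0$. First let $X_2$ be the unit ball with zero cost, and break ties toward its boundary. Then $|Q[t]|+|Q[t+1]|\ge1$ for all $t$. This gives the bound $1/2$, both in the limit and on every finite horizon.

Now let $P$ be the convex hull of $\{v\in\Gamma:\|v\|_\theta\le1/4\}$. Give node 2 one private variable and the linear program
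$$X_2=\{(x,p):0\le p\le1,\ x\in pP\},\qquad g_2(x,p)=\frac12-\theta\cdot x+\frac{4p}V.$$
This problem is normalized, has margin $\epsilon$, and has $g^*=1/2$. Break ties toward the lexicographically first optimal vertex. Every response is then the apex $(0,0)$ or a point $(v,1)$ with $v\in\Gamma$. Hence $Q[t]\in\Gamma$. Writing $p^{av}[T]$ for the average of the private variable, we have
$$g^{av}[T]-g^*=\frac4V\,p^{av}[T]-\frac{\theta\cdot Q[T]}T.\tag{3}$$

Fix a price $\lambda$. The apex is optimal only if $(\theta-\lambda)\cdot v\le4/V$ for all $v\in P$. This forces
$$\|\lambda-\theta\|_\theta^*\le\rho\triangleq32/V\le1/2.$$
Then $\lambda=(1+a)\theta+u$ with $|a|,|u|\le\rho$. It follows that $|\lambda|\le2\Lambda$ and that $\theta$ is within $2\rho$ of the segment $\{\lambda/(1+a):|a|\le\rho\}$. So $\theta$ lies in a fixed cylinder of radius $2\rho$ and length $10\rho\Lambda$. Comparing volumes and using Lemma 2,
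$$\Pr[\lambda\text{ produces the apex}]\le(C/V)^M\Lambda^{1-M}.\tag{4}$$

Put $R_0=c_0R/M$, for a small absolute constant $c_0$. If $R_0<1$, both claims follow from the bound $1/2$. So assume $R_0\ge1$.

Given $t$ and $\omega$, the lattice backlogs of norm at most $R_0$ generate at most $S(3R_0N)^M$ prices. This list does not depend on $\theta$. By (4), the probability that any price on it produces the apex is at most
$$S(3R_0N)^M(C/V)^M\Lambda^{1-M}\le(C'MR_0/R)^M\le1/8,$$
where $C'$ is absolute and $c_0$ is chosen small enough. Therefore
$$\Pr[\text{apex at time }t]\le1/8+\Pr\big[|Q[t]|>R_0\big].\tag{5}$$

For Theorem 2(a), we are done if $\mathbb E|Q[t]|>R_0/8$ for some $t<T$. Otherwise (5) and Markov's inequality give $\mathbb Ep^{av}[T]\ge3/4$. Accuracy and (3) then give $\mathbb E|Q[T]|\ge2T/(V\Lambda)=128\epsilon T/V$. In either case, some $\theta$ attains at least the average.

For Theorem 1(a), suppose a $V$-accurate policy has $\limsup_t\mathbb E[\,|Q[t]|\mid\theta\,]\le R_0/8$ for every good $\theta$. Markov's inequality and the reverse Fatou lemma give $\limsup_t\Pr[|Q[t]|>R_0]\le1/8$. By (5), $\liminf_T\mathbb Ep^{av}[T]\ge3/4$. However, accuracy and (3) give $\limsup_T\mathbb E[p^{av}[T]\mid\theta]\le1/4$ for every good $\theta$. A second use of the reverse Fatou lemma gives a contradiction. □

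### C. Proof of Theorem 2(b)

Take $\epsilon=\frac1{64}(T^MS)^{-1/(2M-2)}$ and put $e=\theta/\|\theta\|_\theta$. Measuring distances in $\|\cdot\|_\theta$, choose $v_0\in\Gamma$ within $1/16$ of $-e/2$. Let $X_2$ be the convex hull of $v_0$ and the points of $\Gamma$ within $1/4$ of $e/2$, with zero cost. This set contains the ball of radius $1/8$ about $e/2$. Taking midpoints with $v_0$ shows that it contains $0$, so the problem is feasible. Break ties toward vertices, avoiding $v_0$ when possible.

A price $\lambda$ produces $v_0$ only if $\lambda\ne0$ and
$$-\frac{\lambda\cdot e}2-\frac{\|\lambda\|^*_\theta}{16}\le\lambda\cdot v_0\le\frac{\lambda\cdot e}2-\frac{\|\lambda\|^*_\theta}8.$$
The Euclidean distance from $\lambda$ to $\mathbb R\theta$ is then at most $\|\lambda\|_\theta^*\le16\lambda\cdot e\le32|\lambda|/\Lambda$. By (2) and Lemma 2, this has probability at most $C^M\Lambda^{1-M}$.

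This is (4) with $V$ replaced by $1$. Put $R_0=c_0\epsilon^{-(1-2/M)}S^{-1/M}/M$. As before we may assume $R_0\ge1$, and (5) holds with $v_0$ in place of the apex.

Let $h(x)$ be the inner product of $x$ with $e$ that corresponds to $\|\cdot\|_\theta$. Then $h(v_0)\ge-9/16$, every other vertex has $h\ge1/4$, and $h(x)\le2\Lambda|x|$. Suppose $\mathbb E|Q[t]|\le R_0/8$ for all $t<T$. Each of the first $T$ responses is then $v_0$ with probability at most $1/4$, so
$$2\Lambda\,\mathbb E|Q[T]|\ge\mathbb Eh(Q[T])\ge T\left(\frac3{16}-\frac9{64}\right).$$
In all cases, some $t\le T$ has $\mathbb E|Q[t]|\ge\min[R_0/8,\epsilon T]$. Substituting the value of $\epsilon$ proves the claim. □

### D. Inequality Queues

In the linear program of Section IV-B, replace consensus by the inequalities $x+\mathbf1\le\mathbf1$, which can be met with slack $\epsilon/\sqrt M$. Replace $Q[t]$ by the queue used in [1]:
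$$U[0]=0,\qquad U[t+1]=\max[U[t]-\mathbf1,0]+x[t]+\mathbf1.$$
Then $U[t]\in\Gamma$, $\sum_{\tau<t}x[\tau]\le U[t]$, and $|U[t]|\ge1/2$ for $t\ge1$. Because $\theta\ge0$, the optimal cost is still $1/2$, and (3) holds with "$\ge$". The proofs of Theorems 1(a) and 2(a) therefore apply to $U[t]$.

## V. A Matching Algorithm

The algorithm assigns a small region of backlog space to each of finitely many local controllers. It searches until one of them holds the backlog forever. Trying candidate controllers until one succeeds is a classical idea in adaptive control [13]. Here we must also show that few controllers suffice and that their regions can be packed tightly and still be reached. In this section, $O(\cdot)$ hides constants that depend only on $M$.

### A. Stability from a Rounded Backlog

Bounds for quantized feedback usually depend on the conditioning of the system, as in [14]. We need a bound that does not.

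*Lemma 3:* Let $Y\subset\mathbb R^M$ consist of at most $m$ vectors of norm at most $3$, with $0$ in their convex hull. Partition $\mathbb R^M$ into cells of diameter at most $1$. One can assign a vector of $Y$ to each cell so that every trajectory that repeatedly adds the vector of its current cell satisfies $|q[t]|\le|q[0]|+A_0$. The constant $A_0$ depends only on $m$ and $M$.

*Proof:* We may assume $0\notin Y$. Let $Y_1=\{\pm y/|y|:y\in Y\}$. To form $Y_{j+1}$, consider each $u\in Y_1$ and $F\subseteq Y_j$, and let $b$ be the least-norm point of $u+\operatorname{cone}(F)$. Adjoin $\pm b/|b|$ to $Y_j$ whenever $b\neq0$.

Define lengths $L_j$ for $j=M+1,\dots,1$, and a Minkowski sum of segments $Z$, by
$$L_j=2M\Big(7+\sum_{k=j+1}^{M+1}|Y_k|L_k\Big),\qquad Z=\sum_{j=1}^{M+1}\sum_{v\in Y_j}[0,L_jv].$$
The set $Z$ contains $0$ and has radius at most some $A_0(m,M)$. Our Lyapunov function is $\frac12\operatorname{dist}(q,Z)^2$. Its gradient is $n(q)=q-\pi(q)$, where $\pi$ is the projection onto $Z$.

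*Claim: if $|q-q'|\le7$, then no $u\in Y_1$ satisfies $n(q)\cdot u>0>n(q')\cdot u$.*

Suppose $u$ does, and write $n=n(q)$, $n'=n(q')$. Define the increasing sets
$$F_j=\{v\in Y_j:n\cdot v\ge0\ge n'\cdot v\}.$$
Put $u_1=u$, and let $u_{j+1}$ be the unit vector along the least-norm point of $u+\operatorname{cone}(F_j)$. Every point $b$ of that set has $n\cdot b>0>n'\cdot b$. Hence each $u_j$ is well defined, lies in $F_j$, and satisfies these strict inequalities. Minimality gives $u_i\cdot v\ge0$ whenever $i>j$ and $v\in F_j$.

Write $\pi(q)=\sum\beta_{jv}v$ and $\pi(q')=\sum\beta'_{jv}v$ with coefficients in $[0,L_j]$. The point $\pi(q)$ maximizes $n\cdot z$ over $Z$. Therefore $\beta_{jv}=L_j$ if $n\cdot v>0$, and $\beta_{jv}=0$ if $n\cdot v<0$. The same holds for $\beta'$ and $n'$. It follows that each term of
$$d_j=\sum_{v\in Y_j}(\beta_{jv}-\beta'_{jv})v$$
lies in $\operatorname{cone}(F_j)$, and that one term equals $L_ju_j$.

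Projection is nonexpansive, so $|\sum_kd_k|\le7$. For $i>j$ we obtain
$$0\le L_j\,u_i\cdot u_j\le u_i\cdot(d_1+\dots+d_j)\le7+\sum_{k>j}|Y_k|L_k=\frac{L_j}{2M}.$$
The Gram matrix of $u_1,\dots,u_{M+1}$ is thus strictly diagonally dominant. This gives $M+1$ independent vectors in $\mathbb R^M$, a contradiction that proves the claim.

Now fix a cell and let $B$ be its closed $3$-neighborhood, which has diameter at most $7$. Suppose every $y\in Y$ had $n(q)\cdot y>0$ at some $q\in B$. By the claim, $n(q)\cdot y\ge0$ for all $y\in Y$ and $q\in B$. Take a convex combination $\sum\alpha_yy=0$ and a vector $y_0$ with $\alpha_{y_0}>0$. At a point where $n(q)\cdot y_0>0$, we get $n(q)\cdot\sum\alpha_yy>0$, which is impossible.

So some $y\in Y$ has $n(q)\cdot y\le0$ throughout $B$. Assign it to the cell. The distance to $Z$ then never increases, which proves the lemma. □

### B. A Finite Set of Prices

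Put $A=2M+A_0(19^M,M)$ and $\eta=1/(18AV)\le1/100$. Define
$$D(w,r)=\{\lambda:\|\lambda-w\|_w^*<r\}.$$
These sets behave like the Dikin ellipsoids of interior point methods [15]. If $\lambda\in D(w,r)$, then $|(\lambda-w)\cdot y|\le r\|y\|_w$, and so
$$(1-r)\|y\|_w\le\|y\|_\lambda\le(1+r)\|y\|_w.\tag{6}$$
Consequently, if $r\le3\eta$ and $D(v,r)$ meets $D(w,r)$, then $v\in D(w,3r)$.

Let $\mathcal W$ be a maximal subset of the ball $|w|\le4/\epsilon$ for which the sets $D(w,\eta)$ are disjoint. It is finite, and the sets $D(w,3\eta)$ cover the ball. Let $\mathcal W(w)=\mathcal W\cap D(w,9\eta)$. By (6), the $\|\cdot\|^*_w$-balls of radius $\eta/2$ about these points are disjoint. Hence $|\mathcal W(w)|\le19^M$.

*Lemma 4:* For problems of margin $\epsilon$:

(a) Each unit vector $e$ has a price $v(e)\in\mathcal W$, independent of the problem, with $e\cdot y(v(e))\le-\epsilon/5$.

(b) Each problem has a price $w\in\mathcal W$ such that the responses $y(v)$, $v\in\mathcal W(w)$, have $0$ in their convex hull and satisfy $\|y(v)\|_w\le3$. Moreover, $w\cdot y\ge-2$ for every attainable $y$.

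*Proof:* Suppose $|\lambda|=4/\epsilon$ and $\lambda\in D(v,3\eta)$. Then $\lambda=(1+a)v+u$ with $|a|,|u|\le0.03$. Hence $|v|\ge2/\epsilon$ and $v\cdot y(v)\le-1$, which gives $\lambda\cdot y(v)\le-0.8$. Taking $\lambda=4e/\epsilon$ proves (a).

Take a continuous partition of unity $\{\varphi_v\}$ on the ball, subordinate to the sets $D(v,3\eta)$. We have just shown that the field $\sum_v\varphi_v(\lambda)y(v)$ points inward on the boundary. By Brouwer's theorem, it vanishes at some $\lambda^\circ$. Choose $w$ with $\varphi_w(\lambda^\circ)>0$. Every $v$ with $\varphi_v(\lambda^\circ)>0$ belongs to $\mathcal W(w)$, which proves the convex hull assertion.

Each $v\in\mathcal W(w)$ equals $(1+a)w+u$ with $|a|,|u|\le0.09$. Thus (1) gives $w\cdot(y(v)-y)\le2$ for every attainable $y$. Taking $y=0$ gives $w\cdot y(v)\le2$. Averaging with the weights $\varphi_v(\lambda^\circ)$ gives $w\cdot y\ge-2$. Together these imply $\|y(v)\|_w\le\sqrt5$. □

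### C. Packing the Controllers

For each $w\in\mathcal W$, fix a partition of $\mathbb R^M$ into cubes of diameter $1$ in the geometry of $\|\cdot\|_w$. A *table* for $w$ assigns a price in $\mathcal W(w)$ to each cube that meets $\{q:\|q\|_w\le A\}$. There are $O(1)$ tables for each $w$.

Every table receives a center $q_0$, a *region* $\{q:\|q-q_0\|_w\le A\}$, and a *core* $\{q:\|q-q_0\|_w<2M\}$.

*Lemma 5:* The centers can be chosen, and the tables divided into $S-1$ layers, so that regions in the same layer are disjoint and all regions lie within distance $R_1=O(1+R)$ of the origin.

*Proof:* Given $w$, let $\ell$ be the least power of two with $\ell\ge\max[1,\|w\|_\infty]$. We treat the prices whose last coordinate has the largest modulus. The other coordinates are handled identically. Write
$$w=w_M(\xi,1)+u,\qquad\xi\in\ell^{-1}\mathbb Z^{M-1}\cap[-1,1]^{M-1},\quad\|u\|_\infty\le1.$$

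Fix $(\ell,\xi)$. The corresponding disjoint ellipsoids $D(w,\eta)$ lie within $O(1)$ of a segment of length $O(\ell)$. Each has volume proportional to $\eta^M\sqrt{1+|w|^2}\ge\eta^M\ell/2$. So there are $O(V^M)$ tables for this pair.

With $A'=4MA$, each of their regions fits in a translate of the plate
$$\{q:\|q\|_\infty\le A',\ |(\xi,1)\cdot q|\le A'/\ell\}.$$
This is immediate for $\ell=1$. Otherwise it follows from $|w_M|>\ell/2$ and $|w\cdot q|+|u\cdot q|\le2MA$.

Now fix $\ell$ and $\xi_2,\dots,\xi_{M-1}$. For each integer $i$ with $|i|\le\ell$, shift the plate with $\xi_1=i/\ell$ by $4A'i/\ell$ along the last axis. Its points satisfy
$$\Big|\ell\Big(q_M+\sum_{j=2}^{M-1}\xi_jq_j\Big)-(4A'-q_1)\,i\Big|\le A'.$$
Since $4A'-q_1\ge3A'$, no point does so for two values of $i$. These $2\ell+1$ plates are therefore disjoint, and they lie in one cube of side $10A'$.

Thus $O(V^M\ell^{M-2})$ such cubes hold all regions of scale $\ell$. Because $M\ge3$, summing over powers of two $\ell\le8/\epsilon$ gives $O(V^M\epsilon^{-(M-2)})=O(SR^M)$ cubes. Divide them evenly among the layers, and arrange each layer on a grid about the origin. □

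### D. Proof of Theorem 1(b)

Let $R_2=\max[R_1,5/\epsilon]$. The $S$ states are the layers and one *search* state, in which the policy starts.

*The Search and Hold Algorithm:*

- In the search state, post $v(Q[t]/|Q[t]|)$ if $|Q[t]|>R_2+2M$. Otherwise post a uniformly random price in $\mathcal W$. Choose the next state uniformly from the search state and the layers that have a region containing $Q[t+1]$.
- In a layer, $Q[t]$ lies in a unique region. Post the price that its table assigns to the cube containing $Q[t]-q_0$. Keep the state if $Q[t+1]$ is in the same region, and return to search otherwise.

The policy never reads a cost or a private variable.

*Boundedness.* By Lemma 4(a), posting $v(Q/|Q|)$ decreases $|Q|^2$ by at least $1$ whenever $|Q|\ge5/\epsilon$. Hence $|Q[t]|\le R_2+2M+1$ for all $t$.

*An absorbing table.* Fix a problem and take $w$ from Lemma 4(b). Apply Lemma 3 in the norm $\|\cdot\|_w$. It gives a table for $w$ that keeps the backlog in its region forever, once started in its core. Call this the *target core*.

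*Reachability.* Let $G$ be the closure of the set of nonempty finite sums of the responses $y(v)$, $v\in\mathcal W$, with repetition allowed. By Lemma 4(a), these responses positively span $\mathbb R^M$. So $\sum_v\alpha_vy(v)=0$ for some strictly positive $\alpha_v$.

By Dirichlet's approximation theorem, there are multiples of $(\alpha_v)$ arbitrarily close to vectors of positive integers. Hence $-y(v)\in G$ for every $v$, and $G$ is a closed group that spans $\mathbb R^M$.

Suppose $z\ne0$ and $z\cdot G\subseteq\mathbb Z$. After a possible change of sign, write $z=u+aw$ with $a\ge0$ and $\sqrt{|u|^2+a^2}=\|z\|_w^*$. Some response $y=y(v)$ has $z\cdot y<0$, and this number is an integer. Lemma 4(b) gives
$$-1\ge z\cdot y\ge-|u|-2a\ge-3\|z\|_w^*.$$
By Lemma 1, every point is within $\|\cdot\|_w$-distance $3M/2$ of $G$. So from every $q$ with $|q|\le R_2$, some finite list of responses leads into the target core.

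The Steinitz lemma [16] states that vectors of norm at most $1$ in $\mathbb R^M$ with sum zero can be ordered so that all partial sums have norm at most $M$. Apply it to the listed responses minus their mean, scaled by $1/2$. The reordered path stays within $2M$ of the segment joining its endpoints. It therefore stays in the ball of radius $R_2+2M$, where search can post any price in $\mathcal W$.

Because the core is open, the same list works for nearby starting points in the ball $|q|\le R_2$. By compactness, finitely many lists serve the whole ball. From any other reachable backlog, a bounded number of the prices $v(Q/|Q|)$ leads into this ball.

Consequently, from every visit to the search state, the policy is permanently absorbed within a bounded number of steps with probability bounded away from zero. These bounds may depend on the problem. With probability 1, search is therefore visited only finitely often. The backlog then remains in a single region, not necessarily the target one, and $|Q[t]|\le R_1$.

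*Cost.* Let $w'$ be the price to which this final region belongs, and write $y[t]=y(\lambda[t])$. Eventually $\lambda[t]\in D(w',9\eta)$. Also $\|y[t]\|_{w'}\le2A$, since consecutive backlogs lie in the region. By (1),
$$g(\lambda[t])-g^*\le-\lambda[t]\cdot y[t]\le-w'\cdot(Q[t+1]-Q[t])+18A\eta.$$
The first term on the right telescopes, and the second equals $1/V$. Averaging and applying Jensen's inequality gives $\limsup_tg^{av}[t]\le g^*+1/V$ with probability 1. Costs and backlogs are uniformly bounded, so the bounds in expectation follow from the reverse Fatou lemma. □

## VI. Conclusions

For two processors, a fixed dimension $M\ge3$ and $S\ge2$ memory states, the optimal long-run backlog of a price policy with cost error $1/V$ has order $1+V\epsilon^{-(1-2/M)}S^{-1/M}$. The lower bound confines many problems to a common lattice, and the upper bound packs local controllers into thin plates. For $S=1$, for inequality queues, and for finite horizons, we have proved only lower bounds. Whether those bounds can be matched remains open.
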